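# The Optimal Informativeness of Off-Policy Limit Curves

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider limit curves, which bound the out-of-sample loss of a decision policy when the past policy is known only up to an odds factor $\Gamma$. The informativeness of a curve is the highest coverage at which it is nontrivial. We determine how close to one it can be, up to universal constants, for every sample size $n$, every $\Gamma$ and individual training distributions. If the nominal model is well specified, the answer is a Hirsch index of the weights of the actions that were *not* taken. With two actions, one curve is optimal at all distributions, however the model is misspecified. With three actions this is impossible. With five or more, the unavoidable factor is of order $\min\{\Gamma^{3/2},\sqrt{n\Gamma},n\}$.

## 1 Introduction

We are interested in how much of a policy's loss distribution can be certified from observational data. Ek, Zachariah, Johansson and Stoica (2023) proposed to report a *limit curve*: for each $\alpha$, a number that a future loss exceeds with probability at most $\alpha$. The curve is meant to remain valid when the odds under the past policy differ from those of a nominal model by a factor of up to $\Gamma$, through misspecification or unmeasured confounding.

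Beyond some coverage level the curve becomes trivial. Ek et al. call this level its *informativeness*. They observe that it falls as $\Gamma$ grows and regard the trade-off as inherent. Their analysis does not show how much of the fall is due to their method. The distinction matters in safety-critical problems, since it decides whether a failed certification calls for a better method or for more data.

In this paper, we give lower bounds for all valid curves, together with matching constructions. The results

- identify the optimal informativeness at every distribution where the nominal model is well specified, with no uniform overlap condition,
- identify it at every distribution when there are two actions,
- and show that with more actions no single curve is optimal everywhere, with the exact order of the loss for five or more.

We also show that the coverage guarantee stated by Ek et al. can fail, so a different construction is needed for the upper bounds.

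## 2 Problem formulation

There are $K\ge2$ actions. In context $x$, the target policy takes action $a$ with probability $\pi_a(x)$. The nominal model of the past policy assigns it probability $\hat p_a(x)\in(0,1)$. Both are fixed in advance, as is $\Gamma\ge1$. We often omit $x$, and we write $q(J)=\sum_{a\in J}q_a$.

A *process* consists of a law for the observed and unobserved covariates $(X,U)$, a past policy $p(\cdot\mid X,U)$, and a law for the loss $L$ given $(X,U,A)$. Losses lie in $(-\infty,L_{\max})$, where $L_{\max}\le\infty$ is known. The only assumption is that the true odds of each action are within a factor $\Gamma$ of the nominal odds. Equivalently, $p(\cdot\mid X,U)$ belongs to the convex set $C(X)$ of probability vectors $q$ with

$$
\underline p_a:=\frac{\hat p_a}{\hat p_a+\Gamma(1-\hat p_a)}\;\le\; q_a\;\le\;\overline p_a:=\frac{\Gamma\hat p_a}{\Gamma\hat p_a+1-\hat p_a}\qquad\text{for all }a .
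$$

Note that $\underline p_a\ge\hat p_a/\Gamma$ and $\overline p_a\le\Gamma\hat p_a$. The importance weight of action $a$ lies between $\underline w_a=\pi_a/\overline p_a$ and $\overline w_a=\pi_a/\underline p_a$.

The data $\mathcal D=((X_i,A_i,L_i))_{i=1}^n$ are drawn independently under the past policy. We denote their common law by $P$, and put $\overline W_i=\overline w_{A_i}(X_i)$ and $\underline W_i=\underline w_{A_i}(X_i)$. The observable propensities $p_a(x)=P(A=a\mid X=x)$ form a vector in $C(x)$. The nominal model is *well specified at $P$* if $p=\hat p$ almost surely. This does not exclude confounding.

A limit curve is a possibly randomized statistic $\ell_\alpha(\mathcal D)\in[-\infty,L_{\max}]$ that is nonincreasing in $\alpha\in(0,1)$. It is *valid* if an independent loss drawn under the target policy satisfies

$$
\boxed{\;\mathbb P_\pi\{L_{n+1}\le\ell_\alpha(\mathcal D)\}\ge1-\alpha\quad\text{for every }\alpha\text{ and every process.}\;}
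$$

Its informativeness is $1-\alpha^*$, where $\alpha^*=\inf\{\alpha:\ell_\alpha(\mathcal D)<L_{\max}\}$, with $\alpha^*=1$ if the set is empty. Let $\alpha_n(\ell,P)$ be the smallest median of $\alpha^*$ under $P$, and define

$$
\alpha_n^{\rm opt}(P)=\inf_{\ell\text{ valid}}\alpha_n(\ell,P).
$$

The curves in this infimum must be valid for every process, but they may be designed with full knowledge of $P$. Our problem is to find $\alpha_n^{\rm opt}(P)$ and to decide whether it can be attained without that knowledge. Unless stated otherwise, $\lesssim$, $\gtrsim$ and $\asymp$ hide only universal constants.

## 3 Background

**Distribution-free limits:** Without a policy shift, the sample maximum has coverage at least $n/(n+1)$ (Wilks, 1941). Tibshirani et al. (2019) treat known covariate shifts, and Jin et al. (2023) treat the sensitivity model of Tan (2006). Their marginal guarantees use the weight of the test point. Ek et al. (2023) replace this weight by a quantile computed on a held-out sample. Dorn and Guo (2023) and Jin et al. (2023) also give sharp population bounds. These describe infinite samples and do not locate the level at which a finite sample ceases to be informative.

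**Lower bounds:** The closest results we know assume known weights. Pournaderi (2026) and Isaev et al. (2026) give minimax lower bounds for calibrating a threshold under covariate shift. Li (2026) finds the shortest prediction sets that are valid under weighted exchangeability. Bourigault and Bourigault (2026) obtain matching sample sizes for certifying an off-policy quantile on a rare-action family with bounded weights. Our bounds allow unknown and unbounded weights, are uniform in $\Gamma$, and apply to one distribution at a time.

**Techniques:** Treating large weights separately is standard (Bottou et al., 2013; Wang et al., 2017), also in conformal prediction (Wang and Goel, 2026; Pournaderi, 2026). Our leave-one-out argument adapts conformal risk control (Angelopoulos et al., 2024) to a data-dependent truncation. The exponential bound in Lemma A.2 is of the kind used by Waudby-Smith et al. (2024). The lower bounds use a $\chi^2$ change of measure, as in Brown and Low (1996), and randomly labelled contexts, as in Robins and Ritov (1997) and Wang et al. (2017).

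## 4 Method and optimality

Given a *padding* $\Delta=\Delta(\mathcal D)$, consider the curve

$$
\boxed{\;\ell_\alpha(\mathcal D)=\inf\Big\{y:\ \sum_{i=1}^n\overline W_i\,\mathbb 1(L_i>y)+\Delta\le(n+1)\alpha\Big\},\;}\tag{1}
$$

with $\inf\emptyset=L_{\max}$. It has $\alpha^*=\min\{1,\Delta/(n+1)\}$, so we seek the smallest valid padding.

Call action $a$ *heavy at scale $t$* if $\overline w_a(x)>t$, and let $\mathcal H_t(x)$ be the set of heavy actions. Define

$$
g_t(x,a)=\sum_{b\in\mathcal H_t(x),\;b\ne a}\pi_b(x),\qquad 
H=\min\Big\{t\in\{1,2,\dots\}:\ \sum_{i=1}^n g_t(X_i,A_i)\le t\Big\}.
$$

For a deterministic target, $H$ has a simple description. Take the individuals who did not receive the target action, and list the weights $\overline w$ they would have had if they had received it, rounded up. Then $H$ is the Hirsch index of this list: the largest $h$ such that at least $h$ entries are at least $h$, or $1$ if the list is empty.

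Let $\ell^H$ be the curve (1) with $\Delta=2H+2$. The population counterpart of $H$ is

$$
h_n=\min\{t\ge2:\ n\Psi(t)\le t\},\qquad \Psi(t)=\mathbb E\sum_{a\in\mathcal H_t(X)}\pi_a(1-p_a).
$$

**Theorem 4.1.** *The curve $\ell^H$ is valid, and $\alpha_n(\ell^H,P)\le6h_n/n$ for every $P$. If the nominal model is well specified at $P$, then every valid curve satisfies*

$$
P\{\ell_\alpha(\mathcal D)<L_{\max}\}^2\le 12e\,\frac{n\alpha}{h_n}\qquad\text{for all }\alpha,
$$

*and consequently*

$$
\frac{h_n}{131\,n}\le\alpha_n^{\rm opt}(P)\le\frac{6h_n}{n}.
$$

All proofs are in the Appendix. The same quantity governs the certification of any threshold far enough into the tail.

**Corollary 4.2.** *Let the nominal model be well specified at $P$. Let $y<L_{\max}$ satisfy $P(L>y\mid X,A)\le1/(1+\Gamma)$ almost surely, and put $G=\mathbb E[\overline W\,\mathbb 1(L>y)]$. Any valid curve with $P\{\ell_\alpha\le y\}\ge1/2$ has*

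$$\alpha\ge\max\{G/12,\ h_n/(131n)\}.$$

*The curve $\ell^H$ has this property whenever $\alpha\ge4G+10h_n/n$.*

Misspecification changes the answer. If $p_a$ is close to its ceiling $\overline p_a$, there is little room for an unobserved group that rarely receives $a$, because the other individuals cannot make up the difference. Verifying this closeness has a statistical cost. To capture both effects, put $v_a=\min\{\underline w_a,t\}$ and

$$
\Phi(t)=\mathbb E\sum_{a\in\mathcal H_t(X)}\Big[\pi_a-p_av_a+\frac{p_a(1-p_a)v_a^2}{t}\Big],\qquad 
\tau_n=\min\{t\ge2:\ n\Phi(t)\le t\}.\tag{2}
$$

The bracket lies in $[0,\pi_a]$. It is continuous and nonincreasing in $t$, since it equals $\pi_a-p_a^2t$ for $t\le\underline w_a$. Thus $\Phi$, like $\Psi$, is nonincreasing and right-continuous. Both $h_n$ and $\tau_n$ therefore exist and are at most $\max\{2,n\}$.

The corresponding padding is built from

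$$
z_t(x,a)=\sum_{b\in\mathcal H_t(x)}\big[\pi_b(x)-v_b(x)\,\mathbb 1(a=b)\big],\tag{3}
$$

$$
T=\min\Big\{t\in\{2,4,8,\dots\}:\ \sum_{i=1}^n\Big[z_t(X_i,A_i)+\frac{z_t(X_i,A_i)^2}{t}\Big]\le t\Big\}.\tag{4}
$$

Let $\ell^T$ be the curve (1) with $\Delta=7T$.

**Theorem 4.3.** *The curve $\ell^T$ is valid. If $K=2$, then for every target policy, nominal model, $\Gamma$, $n$ and $P$,*

$$
\frac{\tau_n}{87\,n}\le\alpha_n^{\rm opt}(P)\le\alpha_n(\ell^T,P)\le\frac{84\,\tau_n}{n}.
$$

With two actions, knowing $P$ is therefore worth only a constant factor. For general $K$, we measure its worth by

$$
R_K(n,\Gamma)=\sup_{\pi,\hat p}\ \inf_{\ell\text{ valid}}\ \sup_P\ \frac{\alpha_n(\ell,P)}{\alpha_n^{\rm opt}(P)},
$$

where the first supremum also ranges over context spaces.

**Theorem 4.4.** *Let $\rho=\min\{\Gamma^{3/2},\sqrt{n\Gamma},n\}$. For every $K$ and $P$ we have $\alpha_n(\ell^H,P)\lesssim\rho\,\alpha_n^{\rm opt}(P)$. Moreover,*

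$$
R_2\asymp1,\qquad R_K\gtrsim\min\{\Gamma,\sqrt n\}\ \ (K=3,4),\qquad R_K\asymp\rho\ \ (K\ge5).
$$

With more than two actions, the odds bounds on the *other* actions can also rule out a hidden group. The bound that does so may vary from one context to the next, and a curve that does not know this pattern cannot use it.

**Remark 1.** Both paddings can be computed before the losses are seen, and neither needs sample splitting. The lower bounds only compare processes with the same law of $X$, so they persist if that law is known.

## 5 Examples

The following cases are computed analytically. In each, the target policy always takes action 1.

**Case: Weak overlap.** Suppose the model is well specified and $P\{\hat p_1(X)\le s\}$ is of order $s^\gamma$ for $s\le1/2$, where $\gamma>0$. Then $\Psi(t)$ is of order $\min\{1,(\Gamma/t)^\gamma\}$. Theorem 4.1 gives

$$
\alpha_n^{\rm opt}\asymp\min\big\{1,(\Gamma/n)^{\gamma/(1+\gamma)}\big\},
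$$

with constants that depend only on the tail condition. The inherent trade-off is that $\Gamma$ divides the sample size.

**Case: Misspecified model.** Take one context, two actions, $\Gamma\ge2$, $\hat p_1=1/(1+\Gamma)$ and $p_1=(1-\delta)/2$ with $0\le\delta\le1/2$. Then $\Phi(t)=\delta+(1-\delta^2)/t$ for $2\le t<1+\Gamma^2$, and $\Phi(t)=0$ afterwards. Theorem 4.3 gives

$$
\alpha_n^{\rm opt}\asymp\min\{\Gamma^2/n,\ \delta+n^{-1/2}\}.
$$

For small $\delta$, high coverage can thus be certified even when the upper weight $1+\Gamma^2$ far exceeds $n$.

**Case: The sample-splitting curve.** Ek et al. (2023) use half of the sample to form

$$
\widehat F(y;w)=\frac{\sum_i\underline W_i\mathbb 1(L_i\le y)}{\sum_i\underline W_i\mathbb 1(L_i\le y)+\sum_i\overline W_i\mathbb 1(L_i>y)+w}.
$$

The other half gives the conformal $(1-\beta)$-quantile $w_\beta$ of the $\overline W_i$. Their limit is the smallest $y$ with $\widehat F(y;w_\beta)\ge(1-\alpha)/(1-\beta)$ for some $\beta\in(0,\alpha)$. Their Theorem 4.1 states that this limit is valid. In fact its coverage can be arbitrarily close to zero, at any $\alpha$.

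To see this, let $\Gamma=1$, $L_{\max}=\infty$ and $L=X\in\{0,1\}$ with $P(X=0)=\varepsilon$. Let $\hat p_1(0)=1/2$ and $\hat p_1(1)=n^{-2}$. With probability at least $1-1/n$, no sample has $X=A=1$. On that event, every positive weight equals $2$ and belongs to a zero loss. Fix $\beta<\min\{\alpha,\varepsilon/2\}$. Then $w_\beta=2$ with probability tending to one, and $\widehat F(0;2)\to1$ in probability. The limit is thus at most $0$ with probability tending to one, and its coverage is at most $\varepsilon+o(1)$.

The step that fails in their proof bounds the weight of a draw from the target distribution by a quantile of weights from the training distribution.

## 6 Conclusion

We have determined the optimal trade-off between credibility and informativeness, up to universal constants, at all well-specified distributions and at all distributions with two actions. In both cases, a padded weighted quantile attains it. With five or more actions, the Hirsch-index curve has the best possible worst-case ratio to the optimum, again up to constants. We have not optimized the constants, and the exact orders of $R_3$ and $R_4$ remain open.

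## References

- Angelopoulos, Bates, Fisch, Lei and Schuster (2024). Conformal risk control. *ICLR*.
- Bottou et al. (2013). Counterfactual reasoning and learning systems. *JMLR* 14.
- Bourigault and Bourigault (2026). Coverage cliffs in off-policy quantile certification. arXiv:2610.22565.
- Brown and Low (1996). A constrained risk inequality with applications to nonparametric functional estimation. *Ann. Statist.* 24.
- Dorn and Guo (2023). Sharp sensitivity analysis for inverse propensity weighting via quantile balancing. *JASA* 118.
- Ek, Zachariah, Johansson and Stoica (2023). Off-policy evaluation with out-of-sample guarantees. *TMLR*; arXiv:2301.08649.
- Isaev, Conrad, Belomestny, Moulines and Samsonov (2026). Conformalized quantile regression and minimax limits of fixed-score calibration under known covariate shift. arXiv:2609.24929.
- Jin, Ren and Candès (2023). Sensitivity analysis of individual treatment effects: a robust conformal inference approach. *PNAS* 120.
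- Li (2026). Finite-sample optimal conformal prediction sets under covariate shift. arXiv:2610.37866.
- Pournaderi (2026). Sharp training-conditional coverage for conformal prediction under covariate shift. arXiv:2609.33456.
- Robins and Ritov (1997). Toward a curse of dimensionality appropriate (CODA) asymptotic theory for semi-parametric models. *Stat. Med.* 16.
- Tan (2006). A distributional approach for causal inference using propensity scores. *JASA* 101.
- Tibshirani, Barber, Candès and Ramdas (2019). Conformal prediction under covariate shift. *NeurIPS*.
- Wang, Agarwal and Dudík (2017). Optimal and adaptive off-policy evaluation in contextual bandits. *ICML*.
- Wang and Goel (2026). Weight clipping for robust conformal inference under unbounded covariate shifts. arXiv:2605.02072.
- Waudby-Smith, Wu, Ramdas, Karampatziakis and Mineiro (2024). Anytime-valid off-policy inference for contextual bandits. *ACM/IMS J. Data Sci.* 1.
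- Wilks (1941). Determination of sample sizes for setting tolerance limits. *Ann. Math. Statist.* 12.

## A Appendix

### A.1 Valid paddings

Fix a process and a level $\alpha$. Put $N=n+1$, $B=N\alpha$ and

$$
\mu(t)=\mathbb E\sum_a\big(\pi_a(X)-t\,p(a\mid X,U)\big)_+ ,
$$

which is nonincreasing in $t$. Call a function $z(x,a)$ a *certificate at scale $t$* if

$$
\sum_aq_a\,z(x,a)\ge\sum_a(\pi_a(x)-tq_a)_+\qquad\text{for all }x\text{ and all }q\in C(x).\tag{5}
$$

A certificate satisfies $\mathbb E\,z(X,A)\ge\mu(t)$.

Only heavy actions contribute to the right side of (5). For $g_t$ the left side is $\sum_{a\in\mathcal H_t}\pi_a(1-q_a)$. For the function in (3) it is $\sum_{a\in\mathcal H_t}(\pi_a-q_av_a)$. When $t\ge1$, each summand in either expression is nonnegative and at least $\pi_a-tq_a$. Both functions are therefore certificates.

**Lemma A.1.** *Let $0<T\le\Delta\le\infty$ be symmetric statistics of $n$ samples. Draw $N$ training samples, and let $T_j,\Delta_j$ be computed without sample $j$. Then the curve (1) satisfies*

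$$
N\,\mathbb P_\pi\{L_{n+1}>\ell_\alpha\}\le\mathbb E\max_j\big[(B-\Delta_j+T_j)\mathbb 1(\Delta_j\le B)\big]+N\,\mathbb E\big[\mu(T)\mathbb 1(\Delta\le B)\big],\tag{6}
$$

*where a term is zero if its indicator is zero.*

*Proof.* For $q\in C(x)$ we have $\pi_a\le q_a\min\{\overline w_a,t\}+(\pi_a-tq_a)_+$. Hence, for fixed $y$ and $t$,

$$
\mathbb P_\pi\{L>y\}\le\mathbb E\big[\min\{\overline W,t\}\mathbb 1(L>y)\big]+\mu(t).
$$

There is no miscoverage when $\Delta>B$. When $\Delta\le B$, apply the last inequality conditionally on the data, with $y=\ell_\alpha$ and $t=T$. Let $\ell^{(i)}$ be the limit computed without sample $i$, and let $I=\{i:L_i>\ell^{(i)}\}$. By exchangeability, (6) holds with the maximum replaced by

$$V=\sum_{i\in I}\min\{\overline W_i,T_i\}.$$

If $I$ is empty, then $V=0$. Otherwise choose $j\in I$ with the smallest loss. Then $\Delta_j\le B$, and every $i\in I$ has $L_i>\ell^{(j)}$. By (1), $\sum_{i\in I\setminus\{j\}}\overline W_i\le B-\Delta_j$. Thus $V\le B-\Delta_j+T_j$. ∎

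**Lemma A.2.** *For each $t\in\{2,4,8,\dots\}$, let $z_t$ be any certificate at scale $t$ with values in $[-t,t/2]$. Define $T$ by (4), with $\min\emptyset=\infty$. Then the curve (1) with $\Delta=7T$ is valid. If one of these scales satisfies*

$$n\,\mathbb E_Pz_t\le t/6\qquad\text{and}\qquad n\,\mathbb E_Pz_t^2\le t^2/6,$$

*then $\alpha_n(\ell,P)\le7t/n$.*

*Proof.* Write $\eta=z_t(X,A)/t\in[-1,1/2]$ and $\xi=\eta+\eta^2\le3/4$. The condition in (4) reads $\sum_i\xi_i\le1$. Since $e^{-\eta-\eta^2}\le1-\eta$ for $\eta\le1/2$, we have $\mathbb Ee^{-\xi}\le e^{-\mu(t)/t}$. If $T_j=t$ for some $j$, the sum of all $N$ values of $\xi$ is at most $7/4$. Markov's inequality gives

$$
\mathbb P\{T_j=t\text{ for some }j\}\le e^{7/4-x_t},\qquad x_t=N\mu(t)/t .
$$

Let $t_0$ be the smallest scale with $x_t\le3$ or $7t>B$. Since $\mu$ is nonincreasing, each smaller scale $t=2^{-k}t_0$ has $x_t>3\cdot2^{k-1}$. Also $\sum_{k\ge1}e^{7/4-3\cdot2^{k-1}}<1/3$, and $xe^{-x}$ decreases for $x\ge1$. Therefore

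$$
\mathbb P\{\min_jT_j<t_0\}\le\frac13,\qquad 
N\,\mathbb E[\mu(T)\mathbb 1(T<t_0)]\le\sum_{k\ge1}\frac{3t_0}{2}\,e^{7/4-3\cdot2^{k-1}}\le\frac{t_0}2 .
$$

Suppose $7t_0\le B$. Then $N\mu(t_0)\le3t_0$, so the second term of (6) is at most $7t_0/2$. The maximum in (6) is always at most $B$, and it is at most $B-6t_0$ when $\min_jT_j\ge t_0$. The first term is thus at most $B-4t_0$, and the total is at most $B$.

Suppose $7t_0>B$. Then $\Delta_j\le B$ forces $T_j<t_0$. If $t_0=2$, both terms vanish. Otherwise $7t_0/2\le B$, and the total is at most $B/3+t_0/2\le B$. This proves validity.

Under the two moment conditions, $S=\sum_{i\le n}\xi_i$ has mean in $[0,1/3]$. Its variance is at most $\frac94n\,\mathbb E\eta^2\le3/8$. Hence $P\{T>t\}\le\mathbb ES^2\le3/8+1/9<1/2$. ∎

### A.2 Hidden groups

All lower bounds come from inserting an unobserved group with extreme losses. Write $\chi^2(p\|m)=\sum_a(p_a-m_a)^2/m_a$.

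**Lemma A.3.** *Fix $P$. For each $x$, choose measurably a set $J$ of actions, a number $\lambda\in[0,1/2]$, and $q,q'\in C(x)$ such that $q'_a\ge p_a$ for $a\in J$. Put*

$$
m=\lambda q+(1-\lambda)q',\qquad u=\mathbb E[\lambda\pi(J)],\qquad c=\mathbb E\big[\chi^2(p\|m)+4\lambda q(J)\big].
$$

*If $u>0$, every valid curve satisfies*

$$
P\{\ell_\alpha<L_{\max}\}^2\le e\,\alpha\,\frac{\max\{1,nc\}}{u}.\tag{7}
$$

*Proof.* Let $\theta=1/\max\{1,nc\}$ and $M<L_{\max}$. We construct a process with the same law of $X$. Given $X$, let $U=0,1,2$ with probabilities $1-\theta$, $\theta(1-\lambda)$, $\theta\lambda$. The past policies in these three groups are $p,q',q$, all of which lie in $C(X)$. Set $L=M$ if $U=2$ and $A\in J$. Otherwise draw $L$ from $P(\cdot\mid X,A)$. Call the resulting training law $P'$.

Under the target policy, $L=M$ with probability at least $\theta u$. With $E=\{\ell_\alpha<M\}$, validity gives $\theta u\,P'(E)\le\alpha$.

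Put $r_a=m_a-\lambda q_a\mathbb 1(a\in J)>0$. For $a\in J$ we have $m_a\ge r_a\ge p_a/2$, so

$$
\sum_a\frac{p_a^2}{r_a}=\sum_a\frac{p_a^2}{m_a}+\sum_{a\in J}\frac{\lambda q_a\,p_a^2}{m_ar_a}\le1+\chi^2(p\|m)+4\lambda q(J).
$$

As measures, $P'\ge fP$, where $f(x,a)=1-\theta+\theta r_a/p_a$. Convexity of the reciprocal gives $\mathbb E_P[1/f]\le1+\theta c$. By Cauchy–Schwarz,

$$
P(E)^2\le\mathbb E_P\Big[\mathbb 1_E\prod_if(X_i,A_i)\Big]\;\mathbb E_P\prod_i\frac1{f(X_i,A_i)}\le P'(E)(1+\theta c)^n\le\frac{e\alpha}{\theta u}.
$$

Now let $M\uparrow L_{\max}$. ∎

The left side of (7) is at least $1/4$ whenever $\alpha>\alpha_n(\ell,P)$. This converts (7) into a lower bound on $\alpha_n^{\rm opt}$. In particular, taking $J$ to be all actions, $q=q'=p$ and $\lambda=1/2$ gives, for every $P$,

$$
P\{\ell_\alpha<L_{\max}\}^2\le4e\,n\alpha,\qquad\alpha_n^{\rm opt}(P)\ge\frac1{16e\,n}.\tag{8}
$$

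### A.3 Proof of Theorem 4.1

**Validity.** Apply Lemma A.1 with $T=H+1$ and $\Delta=2T$. Let $H_+$ be the index $H$ computed from all $N$ samples. Since $g_t\le1$ and $g_t$ is nonincreasing in $t$, we have $H_+\le T_j$ for every $j$.

Sample $j$ is independent of $T_j$, and $g_t$ is a certificate. The second term of (6) is therefore at most the expectation of

$$
\sum_jg_{T_j}(X_j,A_j)\,\mathbb 1(\Delta_j\le B).
$$

If no $j$ has $\Delta_j\le B$, this sum and the maximum in (6) both vanish. Otherwise the sum is at most $\sum_jg_{H_+}(X_j,A_j)\le H_+$, and the maximum is at most $B-H_+$. The right side of (6) is thus at most $B$.

**Upper bound.** We have $\mathbb E_Pg_t=\Psi(t)$. For integers $t\ge h_n$, Markov's inequality gives

$$
P\{H>t\}\le h_n/t.\tag{9}
$$

Taking $t=\lceil2h_n\rceil$ shows that $\Delta\le4h_n+4\le6h_n$ with probability at least $1/2$.

**Lower bound.** Call a set $J$ of actions *small* if it is a singleton or $\hat p(J)\le1/2$. Split the list of actions before and after the first action at which the cumulative nominal probability exceeds $1/2$. This shows that every set of actions is a disjoint union of three small sets.

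For a small $J$, put $s=\hat p(J)$ and define probability vectors by

$$
q_a\propto\hat p_a\Gamma^{-\mathbb 1(a\in J)},\qquad q^+_a\propto\hat p_a\Gamma^{\mathbb 1(a\in J)}.
$$

Both lie in $C(x)$, since the multipliers of any two actions differ by a factor of at most $\Gamma$. With $d=1+(\Gamma-1)(1-s)$, direct calculation gives

$$
\hat p=\frac d{1+\Gamma}\,q+\Big(1-\frac d{1+\Gamma}\Big)q^+ .\tag{10}
$$

For $a\in J$, smallness gives $1-s\ge(1-\hat p_a)/2$. Hence

$$
q_a=\hat p_a/d\le\min\{\hat p_a,\,2\underline p_a\}\qquad(a\in J).\tag{11}
$$

If $h_n=2$, the claim follows from (8). Otherwise take $2\le t<h_n$, so that $\Psi(t)>t/n$. In each context, choose a small $J\subseteq\mathcal H_t$ that carries at least a third of $\sum_{a\in\mathcal H_t}\pi_a(1-p_a)$.

Put $\lambda=(1-s)/2\le d/(1+\Gamma)$. By (10), $p=\hat p=\lambda q+(1-\lambda)q'$ for some $q'$ on the segment from $q$ to $q^+$. By (11), $q'_a\ge p_a$ on $J$. Lemma A.3 applies with $m=p$ and

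$$u\ge\Psi(t)/12>t/(12n).$$

Heavy actions have $\underline p_a<\pi_a/t$, so (11) also gives $c\le8u/t$. The right side of (7) is at most $12e\,n\alpha/t$. Let $t\uparrow h_n$, and use $48e<131$. ∎

### A.4 Proof of Corollary 4.2

With probability at least $3/4$, we have $\sum_i\overline W_i\mathbb 1(L_i>y)\le4nG$. By (9) with $t=\lceil4h_n\rceil$, we have $\Delta\le10h_n$ with probability at least $3/4$. Together these prove the claim for $\ell^H$. The bound $\alpha\ge h_n/(131n)$ follows from Theorem 4.1.

For the remaining bound, we adapt the worst case of Dorn and Guo (2023). Put $r_a=P(L>y\mid X,A=a)$, so that $G=\mathbb E\sum_ap_a\overline w_ar_a$. In each context, choose a small $J$ that carries at least a third of this sum.

Let $U=1$ with probability $d/(1+\Gamma)$ and $U=0$ otherwise, with past policies $q$ and $q^+$ as in (10). Given $X$ and $A=a\in J$, the event $U=1$ has probability $1/(1+\Gamma)\ge r_a$. We can therefore split the conditional loss law so that all losses above $y$ occur when $U=1$. For $a\notin J$, let the loss law be $P(\cdot\mid X,A)$ in both groups.

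This process has training law $P$. By (11),

$$
\mathbb P_\pi\{L>y\}\ge\mathbb E\sum_{a\in J}\pi_a\,d\,r_a\ge\frac12\,\mathbb E\sum_{a\in J}p_a\overline w_ar_a\ge\frac G6 .
$$

Validity gives $\alpha\ge P\{\ell_\alpha\le y\}\,G/6\ge G/12$. ∎

### A.5 Proof of Theorem 4.3

**Upper bound.** The certificate (3) takes values in $[-t,1]$, so Lemma A.2 gives validity. Given $X$, its mean is $\sum_{a\in\mathcal H_t}(\pi_a-p_av_a)\in[0,1]$, and its variance is at most $\sum_{a\in\mathcal H_t}p_a(1-p_a)v_a^2$. Hence $\mathbb Ez_t\le\Phi(t)$ and $\mathbb Ez_t^2\le t\,\Phi(t)$.

Choose a power of two $t\in[6\tau_n,12\tau_n)$. Then $n\Phi(t)\le\tau_n\le t/6$, and Lemma A.2 gives $\alpha_n(\ell^T,P)\le84\tau_n/n$.

**Lower bound.** Since $32e<87$, it suffices to show that

$$P\{\ell_\alpha<L_{\max}\}^2\le8e\,n\alpha/\tau_n.$$

For $\tau_n=2$ this is (8). Otherwise take $2\le t<\tau_n$. Let $\phi_a(x)$ be the bracket in (2) if $a$ is heavy, and zero if not. One of the two actions has $\mathbb E\phi_a>t/(2n)$. Fix this action. With two actions, $C(x)$ is described by the single constraint $\underline p_a\le q_a\le\overline p_a$.

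In Lemma A.3 take $J=\{a\}$, $q_a=\underline p_a$ and $\lambda=\phi_a/(2\pi_a)$, with $\lambda=0$ when $\phi_a=0$. Then $u>t/(4n)$. If possible, choose $q'_a\in[p_a,\overline p_a]$ so that $m_a=p_a$, in which case $\chi^2(p\|m)=0$. Otherwise take $q'_a=\overline p_a$. In this second case,

$$
(1-\lambda)p_a\le(1-\lambda)\overline p_a\le m_a<p_a,\tag{12}
$$

and so

$$
\chi^2(p\|m)=\frac{(p_a-m_a)^2}{m_a(1-m_a)}\le\frac{2\lambda^2p_a}{1-p_a}.
$$

We claim that in this case $\lambda p_a/(1-p_a)\le\pi_a/t$.

- If $v_a=t$, then $p_a\le\overline p_a\le\pi_a/t\le1/2$. The claim follows from $\lambda\le1/2$.
- If $v_a=\pi_a/\overline p_a$, then
$$2\lambda=\Big(1-\frac{p_a}{\overline p_a}\Big)+\frac{p_a(1-p_a)\pi_a}{\overline p_a^{\,2}\,t}.$$
By (12), the first term is less than $\lambda$. The second term therefore exceeds $\lambda$, and it is at most $(1-p_a)\pi_a/(p_at)$.

Thus $\chi^2(p\|m)\le2\lambda\pi_a/t$ in every context. Also $q_a<\pi_a/t$ wherever $\lambda>0$. It follows that $c\le6u/t$, so the right side of (7) is at most $6e\,n\alpha/t$. Let $t\uparrow\tau_n$. ∎

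### A.6 Proof of Theorem 4.4

The statement $R_2\asymp1$ follows from Theorem 4.3.

**Upper bound.** If $n\le\Gamma$, then $\rho=n$ and (8) suffices. If $h_n=2$, then (8) and Theorem 4.1 suffice. Assume therefore that $n>\Gamma$ and $2\le t<h_n$. Then

$$\rho^2=\Gamma\min\{n,\Gamma^2\}\ge\Gamma^2.$$

Take $J=\mathcal H_t$ and put $\Pi=\mathbb E\,\pi(J)\ge\Psi(t)>t/n$. Since the actions in $J$ are heavy,

$$
\hat p(J)\le\frac{\Gamma\pi(J)}t,\qquad 
\delta:=\sum_{a\in J}(p_a-\hat p_a)_+\le\min\Big\{1,\frac{\Gamma^2\pi(J)}t\Big\}.
$$

As $1<n\Pi/t$, it follows that $\Gamma\,\mathbb E\delta\le\rho^2\Pi/t$.

Obtain $q$ from $p$ by removing the excess $(p_a-\hat p_a)_+$ from each $a\in J$ and distributing the removed mass over all actions in proportion to the deficits $(\hat p_a-p_a)_+$. The deficits sum to at least $\delta$, so every $q_a$ lies between $p_a$ and $\hat p_a$. Hence $q\in C(x)$ and $q(J)\le\hat p(J)$. A coordinate decreases by at most $p_a$ and increases by at most $(\Gamma-1)p_a$, so

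$$
\sum_a\frac{(q_a-p_a)^2}{p_a}\le\delta+(\Gamma-1)\delta=\Gamma\delta .
$$

Apply Lemma A.3 with $q'=p$ and $\lambda=1/(2\rho)$. Since $m\ge p/2$,

$$
u=\frac\Pi{2\rho},\qquad c\le2\lambda^2\Gamma\,\mathbb E\delta+\frac{4\lambda\Gamma\Pi}t\le\frac{5\Pi}{2t}.
$$

The right side of (7) is at most $5e\rho\,n\alpha/t$. Letting $t\uparrow h_n$ gives $\alpha_n^{\rm opt}(P)\ge h_n/(20e\rho n)$. The claim now follows from $\alpha_n(\ell^H,P)\le6h_n/n$.

**Lower bound: one context.** Since $R_K\ge1$, we may assume $\Gamma\ge14$. The target always takes action 1. We construct a nominal vector with constraint set $C$, policies $p^1,p^2,q,q'\in C$, and vectors $z^1,z^2\in[-6,6]^K$ such that:

1. $\frac12(p^1+p^2)=\frac14q+\frac34q'$, and $q_1=\underline p_1\le2/\Gamma^2$.
2. $\sum_ar_az^j_a\ge(1-6r_1)_+$ for all $r\in C$ and $j=1,2$.
3. Under $p^j$, the vector $z^j$ has mean zero and variance at most $\sigma^2$. Here $\sigma^2=36$ for $K=3,4$, and $\sigma^2=108/\Gamma$ for $K\ge5$.

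Thus each $p^j$ rules out a hidden group, while their average admits one.

*Three actions.* Let $\hat p=(1,1,\Gamma-1)/(\Gamma+1)$. Actions 1 and 2 have range $[f,1/2]$, where $f=1/(\Gamma^2+1)$. Action 3 has floor $F=(\Gamma-1)/(3\Gamma-1)\in[1/4,1/3]$ and a ceiling above $1/2$. Take

$$
p^1=(\tfrac12,\,f,\,\tfrac12-f),\qquad p^2=(\tfrac12-F,\,\tfrac12,\,F),\qquad q=(f,\,\tfrac12,\,\tfrac12-f),
$$

$$
q'=\tfrac13\big(2-2F-f,\ \tfrac12+2f,\ \tfrac12+2F-f\big).
$$

These lie in $C$ and satisfy property 1. Put $z^1_a=1-2\cdot\mathbb 1(a=1)$ and $z^2_a=6[\mathbb 1(a=3)-F]$. Property 2 holds because every $r\in C$ has $r_1\le1/2$ and $r_3\ge\max\{F,\,1/2-r_1\}$. Property 3 follows by substitution.

*Four or more actions.* Give actions 1, 2 and 3 nominal probability $2/(\Gamma+2)$ each. Their range is $[f,2/3]$, where $f=2/(\Gamma^2+2)\le1/99$. Divide the remaining nominal mass equally among the other actions, and let $F$ be the sum of their floors.

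If $K=4$, the last action has nominal odds $(\Gamma-4)/6$, so $F\le1/7$. If $K\ge5$, each remaining action has $\hat p_a\le1/2$ and thus $\underline p_a\le2\hat p_a/\Gamma$, so $F\le2/\Gamma\le1/7$. In both cases $F+f\le1/6$.

All four policies keep actions $4,\dots,K$ at their floors. With $s=(1-F-f)/2$, their first three coordinates are

$$
p^1:(s,s,f),\qquad p^2:(s,f,s),\qquad q:(f,s,s),\qquad q':\tfrac13(4s-f,\ s+2f,\ s+2f).
$$

These lie in $C$ and satisfy property 1. Let $I_1=\{3,4,\dots,K\}$ and $I_2=\{2,4,\dots,K\}$, and put

$$z^j_a=6\,[\mathbb 1(a\in I_j)-F-f].$$

Every $r\in C$ has $r(I_j)\ge\max\{F+f,\,1/3-r_1\}$, which gives property 2. Under $p^j$ the mean is zero and the variance is at most $36(F+f)$. Since $F+f\le3/\Gamma$ when $K\ge5$, property 3 follows.

**Lower bound: many contexts.** Let the contexts be $0,1,2,\dots$, and use the nominal vector above for all $x\ge1$. At $x=0$, use any nominal vector with $\hat p_1=\Gamma/(1+\Gamma)$, so that no action is heavy at any scale $t\ge2$.

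Put $\beta=\min\{1,\Gamma^2/n\}$. For $\omega\in\{1,2\}^{2n^2}$, define $P_\omega$ as follows. With probability $1-\beta$, $X=0$ and the action follows the nominal model. Otherwise $X$ is uniform on $\{1,\dots,2n^2\}$ and the action follows $p^{\omega(X)}$. The loss is a fixed constant.

We first design a curve for a known $\omega$. Set $z_t(0,a)=0$. Set $z_t(x,a)=z_a^{\omega(x)}$ if $t\ge16$ and $1\le x\le2n^2$. Set $z_t=1$ in all remaining cases. By property 2, these are certificates, and they take values in $[-t,t/2]$. By property 3, the moment conditions of Lemma A.2 hold under $P_\omega$ once $t\ge\max\{16,\sigma\sqrt{6n\beta}\}$. Hence

$$
n\,\alpha_n^{\rm opt}(P_\omega)\lesssim\max\{1,\ \sigma\sqrt{n\beta}\}.\tag{13}
$$

Now take any valid curve. Define $\bar P$ like $P_\omega$, but with the policy $(p^1+p^2)/2$ for all $x\ge1$. Apply Lemma A.3 to $\bar P$, using $J=\{1\}$, $\lambda=1/4$ and the vectors of property 1 when $x\ge1$. At $x=0$, use $\lambda=0$ and $q=q'=p$. The condition $q'_1\ge p_1$ holds for $x\ge1$ because $q_1$ is at its floor. We get $m=p$, $u=\beta/4$ and $c\le2\beta/\Gamma^2\le2/n$. At $\alpha=\beta/400$, (7) gives

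$$
\bar P\{\ell_\alpha<L_{\max}\}^2\le8e/400<1/16 .
$$

Draw $\omega$ uniformly, and then draw the data from $P_\omega$. The contexts have the same law as under $\bar P$. Given a sequence of contexts in which no nonzero context repeats, the actions also have the same law as under $\bar P$. A repeat has probability at most $\binom n2/(2n^2)<1/4$.

Some $\omega$ therefore has $P_\omega\{\ell_\alpha<L_{\max}\}<1/2$, and so $\alpha_n(\ell,P_\omega)\ge\beta/400$. Combining this with (13),

$$
R_K(n,\Gamma)\gtrsim\min\{n\beta,\ \sqrt{n\beta}/\sigma\},\qquad n\beta=\min\{n,\Gamma^2\}.
$$

For $K=3,4$, the right side is of order $\min\{\Gamma,\sqrt n\}$. For $K\ge5$, it is of order $\min\{n,\Gamma^2,\sqrt{n\Gamma},\Gamma^{3/2}\}=\rho$. ∎
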